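# Sharp failure bounds for bandit problems whose optimal arm moves with the record

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probability-of-improvement (PI) and max bandit problems of Kikkawa and Ohno, the optimal arm depends on the best reward obtained so far, and every pull of another arm counts as a failure. Their analysis suggests that order $\ln T$ failures suffice in $T$ rounds. In this study, we ask how many failures are unavoidable when the arms are known to be clearly different from each other. For $K$ arms from a location–scale family whose parameters are $\Delta$ apart, we show that the minimax number of failures in the PI bandit problem is of order $\min\{T,\,K\Lambda_T\sqrt T/\Delta\}$, where $\Lambda_T$ is an explicit function of the noise tail. The rate in $T$ is $\sqrt T(\ln T)^{3/2}$ for Gaussian noise and $\sqrt T(\ln T)^2$ for Gumbel noise. For Student noise, it is sublinear exactly when the variance is finite. We also determine the cost of a worst-case guarantee on fixed Gaussian instances. A policy with at most $T^{a+o(1)}$ expected failures on the whole class must fail $(1-a-o(1))\sum_k 2(\sigma\ln T/\Delta_k)^2$ times in expectation on arms with common variance $\sigma^2$ and mean gaps $\Delta_k$. For each $a\in[1/2,1)$, one policy attains this constant on all such instances. The Gaussian results hold for the max bandit problem as well.

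## 1 Introduction

In many search problems, only the best outcome is kept. The max bandit problem (Cicirello and Smith, 2005) models this situation: a player samples from $K$ unknown distributions and tries to raise the record, that is, the largest reward seen so far. Regret is difficult to define for this problem (Nishihara et al., 2016). Kikkawa and Ohno (2024a,b) therefore compare the player with an oracle that knows the distributions and sees the player's own record. The oracle selects the arm with the largest expected improvement (EI) or probability of improvement (PI), and each disagreement is a failure. They argue that their upper confidence bound (UCB) policies, MaxSearch and PIUCB, make $\Theta(\ln T)$ failures on Gaussian arms.

In the total-reward problem, the logarithmic rate holds uniformly once the means of the arms are separated. It is natural to ask whether separation helps in the same way here. *If the arms are clearly different, how closely can a player follow the oracle?* We answer this question up to constant factors in $T$, $K$, and the separation $\Delta$. The answer is polynomial in $T$ and depends on the tail of the noise.

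The mechanism can be described informally. At a high record $r$, the oracle ranks arms with locations $\mu_k$ and scales $\sigma_k$ approximately by $\ln\sigma_k+\mu_k/r$. Two very different arms can therefore tie at one value of $1/r$, and $T$ samples locate this value only to within $1/(\Delta\sqrt T)$. The reciprocal of the record is spread over an interval of some length $1/\Lambda_T$. With probability about $\Lambda_T/(\Delta\sqrt T)$, it falls into the unresolved zone, and it then stays there for order $T$ rounds. The same ranking shows that arms of equal scale differ only by $\Delta/r$. This produces $(\ln T)^2$ failures on fixed Gaussian instances, and we find the exact constant.

The Related Work and Contributions sections place these results in the literature. The Preliminaries section defines the model, and the Key Claims section states two theorems with their algorithms. The Proofs section establishes the upper and lower bounds. The Discussion section applies them to the benchmark problems of Kikkawa and Ohno, and the Summary section lists the remaining questions.

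## 2 Related Work

Lai and Robbins (1985) and Burnetas and Katehakis (1996) proved logarithmic lower bounds for the total-reward problem, and UCB policies attain their order (Auer et al., 2002). Salomon et al. (2013) showed that allowing regret $T^{a+o(1)}$ multiplies the lower bound by $1-a$. Our factor $1-a$ has the same origin, and we derive it from the inequality of Garivier et al. (2019). Our basic confidence width is that of the MOSS policy (Audibert and Bubeck, 2009) in its anytime form (Degenne and Perchet, 2016).

Most work on the max bandit problem compares the player with one fixed arm (Streeter and Smith, 2006; Carpentier and Valko, 2014; Achab et al., 2017; Bhatt et al., 2021; Baudry et al., 2022). The record-dependent oracle, the failure count, and the PI bandit problem are due to Kikkawa and Ohno (2024a,b). So is the idea of substituting upper confidence bounds of both parameters into the oracle quantity. We know of no earlier minimax rate for these failures.

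The closest minimax result is that of Goldenshluger and Zeevi (2009), who study a one-armed bandit whose best action switches when a covariate crosses an unknown threshold. For i.i.d. covariates satisfying a margin condition with exponent one, the minimax number of wrong pulls is of order $\sqrt T$. Rigollet and Zeevi (2010) treat a nonparametric version. In our problem, the covariate is the record. It is produced by the player, it rarely changes, and it comes from the same data as the estimates, so a margin condition has to be proved. We do so by adapting the classical fact that the record values of an i.i.d. sequence have the hazard rate as their intensity (Resnick, 1987).

## 3 Contributions

This study establishes the following results.

- We determine the minimax failures of the PI bandit problem for light- and heavy-tailed location–scale families, and of the Gaussian max bandit problem. There is no logarithmic gap in $T$, $K$, or $\Delta$.
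- We prove an anti-concentration bound for the record that holds under every policy.
- We determine the exact trade-off between the worst-case exponent and the coefficient of $(\ln T)^2$ on Gaussian instances whose largest variance is shared.
- We show that no policy has $O(\ln T)$ expected failures on all Gaussian instances.

## 4 Preliminaries

**Definition 1 (noise).** The noise $Z$ has a known density $f$ that is positive and continuously differentiable on $\mathbb R$. Its survival function is $S$, and its hazard rate is $h:=f/S$. We assume that, for some $\nu>0$ and $\rho\ge0$,
$$
J:=\int\Big(1+\frac{xf'(x)}{f(x)}\Big)^2f(x)\,dx<\infty,\qquad h(x)\sim\nu x^{\rho-1}\quad(x\to\infty).
$$
We define $q_T$ by $S(q_T)=1/T$ and set $\Lambda_T:=q_T^{1+\rho}$.

**Remark 1.** Gaussian noise has $\rho=2$, and Gumbel and logistic noise have $\rho=1$. In these cases, $q_T\asymp(\ln T)^{1/\rho}$. Student noise with $\nu$ degrees of freedom has $\rho=0$ and $q_T\asymp T^{1/\nu}$.

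**Definition 2 (bandit problem).** Arm $k\in[K]$ has an unknown parameter $\theta_k=(\mu_k,\lambda_k)$ in a known box $B:=[-b,b]^2$. Its $n$-th pull returns $X_{k,n}=\mu_k+\sigma_kZ_{k,n}$, where $\sigma_k:=e^{\lambda_k}$ and the $Z_{k,n}$ are independent copies of $Z$. At round $t$, a possibly randomized policy pulls an arm $k(t)$ and receives a reward $r(t)$. We write $N_k(t)$ for the number of pulls of arm $k$ up to round $t$, and $r_t^{\max}:=\max_{\tau\le t}r(\tau)$ for the record. For $K\ge2$ and $0<\Delta\le b/K$, the class of separated instances is
$$
\Theta:=\{\boldsymbol\theta\in B^K:\ \|\theta_j-\theta_k\|\ge\Delta\text{ for all }j\ne k\},
$$
where $\|\cdot\|$ is the maximum norm.

**Definition 3 (failures).** The oracle quantities of the PI and max bandit problems are, respectively,
$$
z(\theta,r):=S\big(e^{-\lambda}(r-\mu)\big)\qquad\text{and}\qquad z(\theta,r):=\mathbb E\big[(\mu+e^\lambda Z-r)_+\big].
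$$
Round $t\ge2$ is a failure if $k(t)$ does not maximize $z(\theta_k,r_{t-1}^{\max})$ over $k$. The number of failures up to round $T$ is $N(T)$.

Throughout, $z$ is either PI with any noise in Definition 1, or EI with standard Gaussian noise.

**Definition 4 (confidence bounds).** Let $p(\theta)$ be the pair of probabilities that a reward with parameter $\theta$ is at most $0$ and at most $1$. Let $\hat p_{k,n}$ be the corresponding frequencies among $X_{k,1},\dots,X_{k,n}$, and let $\hat\theta_{k,n}=(\hat\mu_{k,n},\hat\lambda_{k,n})$ minimize $\|p(\theta)-\hat p_{k,n}\|$ over $B$. Fix $L\ge1$ such that $\|\theta-\theta'\|\le\frac L2\|p(\theta)-p(\theta')\|$ on $B$. At round $t$, with $n=N_k(t-1)$, define $\theta_k^+=(\mu_k^+,\lambda_k^+)$ coordinatewise by
$$
\theta_k^+:=\min\{b,\ \hat\theta_{k,n}+4L\,\omega(n,t)\},\qquad \omega(n,t):=\sqrt{\frac{\ln(et/n)}{n}}.
$$

**Remark 2.** The constant $L$ exists. Indeed, with $x_j:=S^{-1}(1-p_j)$, the inverse of $p$ is given by $e^{-\lambda}=x_1-x_0$ and $\mu=-x_0/(x_1-x_0)$. This map is continuously differentiable on the convex set $\{0<p_0<p_1<1\}$, and hence Lipschitz on the convex hull of $p(B)$. The triangle inequality then gives
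$$
\|\hat\theta_{k,n}-\theta_k\|\le L\varepsilon_{k,n},\qquad\varepsilon_{k,n}:=\|\hat p_{k,n}-p(\theta_k)\|.\tag{1}
$$

Unless we fix an instance, the positive constants $c,C$ and the meaning of "large $T$" depend only on $f$ and $b$.

## 5 Key Claims

Our first theorem answers the question of the Introduction.

**Theorem 1 (minimax failures).** For all $K\ge2$, $0<\Delta\le b/K$, and large $T$,
$$
c\min\Big\{T,\frac{K\Lambda_T\sqrt T}{\Delta}\Big\}\ \le\ \inf_{\text{policies}}\ \sup_{\boldsymbol\theta\in\Theta}\mathbb E_{\boldsymbol\theta}[N(T)]\ \le\ C\min\Big\{T,\frac{K\Lambda_T\sqrt T}{\Delta}\Big\}.
$$

For fixed $K$ and $\Delta$, this gives the following rates.

| Noise | Oracle quantity | Minimax failures |
|---|---|---|
| Gaussian | PI or EI | $\sqrt T(\ln T)^{3/2}$ |
| Gumbel, logistic | PI | $\sqrt T(\ln T)^2$ |
| Student, $\nu>2$ | PI | $T^{1/2+1/\nu}$ |
| Student, $\nu\le2$ | PI | $T$ |

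The upper bound is attained by a UCB policy that knows neither $T$ nor $\Delta$.

> **Algorithm 1.** Pull each arm once. At each round $t>K$, pull an arm maximizing $z(\theta_k^+,r_{t-1}^{\max})$.

The second theorem concerns fixed Gaussian instances. Label the arms so that arm 1 has the largest scale and, among the arms with that scale, the largest location. Set
$$
\mathcal T:=\{k\ne1:\sigma_k=\sigma_1\},\qquad\Delta_k:=\mu_1-\mu_k,\qquad H(\boldsymbol\theta):=\sum_{k\in\mathcal T}\frac{2\sigma_1^2}{\Delta_k^2}.
$$
For fixed $K$ and $\Delta$, let $\Pi_a$ be the set of policies with $\sup_{\boldsymbol\theta\in\Theta}\mathbb E_{\boldsymbol\theta}[N(T)]\le T^{a+o(1)}$. By Theorem 1, this set is nonempty exactly when $a\ge1/2$.

**Theorem 2 (cost of equal variances).** Let the noise be standard Gaussian, and let $1/2\le a<1$. For every $\boldsymbol\theta\in\Theta$ with $\lambda_1<b$,
$$
\min_{\Pi_a}\ \liminf_{T\to\infty}\frac{\mathbb E_{\boldsymbol\theta}[N(T)]}{(\ln T)^2}=(1-a)H(\boldsymbol\theta).
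$$
Algorithm 2 attains this value, as a limit, on all these instances simultaneously. With $a=1/2$, it also attains the rate of Theorem 1.

Let $\tilde\lambda_{k,n}$ be half the logarithm of the unbiased sample variance of $X_{k,1},\dots,X_{k,n}$.

> **Algorithm 2.** Pull each arm once. At each round $t>K$, set $\ell:=\ln t$ and $n_k:=N_k(t-1)$.
>
> 1. *Guard step.* Let $k^\circ$ maximize $\hat\lambda_{k,n_k}+\ell^{-1/4}\hat\mu_{k,n_k}+4L\sqrt{\ell/n_k}$. If $n_{k^\circ}<\sqrt t$, pull $k^\circ$ and end the round.
> 2. *Main step.* Compute each $\theta_k^+$. For each arm with $\ell^{3/2}\le n_k\le\ell^3$, replace $\lambda_k^+$ by $\min\{b,\tilde\lambda_{k,n_k}+w(n_k,t)\}$, where
> $$w(n,t):=\sqrt{\big((1-a)\ell+\ell^{7/8}\big)/n}.$$
> Pull an arm maximizing $z(\theta_k^+,r_{t-1}^{\max})$.

Theorem 1 follows from $N(T)\le T$ and the first two propositions below. Theorem 2 follows from the last two.

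**Proposition 1 (worst-case upper bound).** For large $T$, Algorithm 1 satisfies $\mathbb E[N(T)]\le CK\Lambda_T\sqrt T/\Delta$ on $\Theta$.

**Proposition 2 (worst-case lower bound).** For large $T$, every policy satisfies $\mathbb E[N(T)]\ge c\min\{T,K\Lambda_T\sqrt T/\Delta\}$ on some instance with locations $\mu_k=(k-1)\Delta$. The policy may know $T$ and these locations.

**Proposition 3 (instance-wise upper bound).** For Gaussian noise and large $T$, Algorithm 2 satisfies $\mathbb E[N(T)]\le CK(\Lambda_T\sqrt T/\Delta+T^a)$ on $\Theta$. On each fixed instance,
$$
\mathbb E[N(T)]\le\big((1-a)H(\boldsymbol\theta)+o(1)\big)(\ln T)^2,
$$
and $\mathbb E[N(T)]=O(\ln T)$ if $\mathcal T=\varnothing$.

**Proposition 4 (instance-wise lower bound).** Let the noise be Gaussian, let $a<1$, and let $\boldsymbol\theta\in\Theta$ satisfy $\lambda_1<b$ and $\mathcal T\ne\varnothing$.

a) Every policy in $\Pi_a$ satisfies $\liminf_T\mathbb E_{\boldsymbol\theta}[N(T)]/(\ln T)^2\ge(1-a)H(\boldsymbol\theta)$.

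b) Every policy with at most $T^{a+o(1)}$ expected failures on each fixed instance of $\Theta$, not necessarily uniformly, satisfies $\mathbb E_{\boldsymbol\theta}[N(T)]/\ln T\to\infty$.

## 6 Proofs

### 6.1 Two lemmas on the record

We work with the reciprocal record $u_t:=1/r_{t-1}^{\max}$. In this variable, both oracles rank the arms by almost linear scores.

**Lemma 1 (score).** There are $0<\bar u\le\min\{1/8,1/(2b)\}$, a constant $C_0\le1/(8\bar u)$, and a smooth function $\psi$ on $B\times[0,\bar u]$ with the following properties. For each $u\in(0,\bar u]$, the quantity $z(\theta,1/u)$ is a strictly increasing function of $\psi(\theta,u)$. For $\theta,\theta'\in B$ with $d:=\|\theta'-\theta\|$, the difference $g(u):=\psi(\theta',u)-\psi(\theta,u)$ satisfies
$$
|g(u)-(\lambda'-\lambda)-(\mu'-\mu)u|\le C_0du^2,\qquad|g'(u)-(\mu'-\mu)|\le C_0du.\tag{2}
$$
The standardized record $x:=e^{-\lambda}(1/u-\mu)$ satisfies
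$$
|\ln(ux)+\psi(\theta,u)|\le Cu^\rho.\tag{3}
$$

*Proof.* Put $\zeta:=ux=e^{-\lambda}(1-\mu u)$. For PI, we have $z=S(\zeta/u)$, and we take $\psi:=-\ln\zeta$. The left side of (3) is then zero.

For Gaussian EI, a change of variables gives $z=e^\lambda f(x)x^{-2}\chi(1/x)$, where $\chi(v):=\int_0^\infty ye^{-y-v^2y^2/2}dy$ is positive and smooth on $\mathbb R$. Therefore,
$$
-2u^2\ln\big(\sqrt{2\pi}\,z/u^2\big)=\zeta^2-2u^2\big[\lambda-2\ln\zeta+\ln\chi(u/\zeta)\big].
$$
The right side is smooth and positive for small $u$, including $u=0$. We define $\psi$ by equating it to $e^{-2\psi}$. Then $z$ increases with $\psi$, and $\psi=-\ln\zeta+O(u^2)$, which is (3) with $\rho=2$.

In both cases, Taylor's formula gives $\psi=\lambda+\mu u+u^2R(\theta,u)$ with $R$ smooth. Since $R$ and $\partial_uR$ are Lipschitz in $\theta$, (2) follows. Finally, we decrease $\bar u$ as required. ∎

We use two consequences of (2). First, $\psi$ is increasing in both coordinates of $\theta$ and is 2-Lipschitz, so
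$$
g(u)\le2\max\{0,\ \mu'-\mu,\ \lambda'-\lambda\}.\tag{4}
$$
Second, according to whether $d=|\lambda'-\lambda|$ or $d=|\mu'-\mu|$,
$$
|g|\ge d/2\ \text{ on }[0,\bar u]\qquad\text{or}\qquad|g'|\ge d/2\ \text{ on }[0,\bar u].\tag{5}
$$

Let $\mathcal G$ be the $\sigma$-field generated by the policy's random seed and all the indicators $\mathbb I[X_{k,n}\le0]$ and $\mathbb I[X_{k,n}\le1]$. Every $\varepsilon_{k,n}$ is $\mathcal G$-measurable. The next lemma shows that the record remains spread out even when these errors are given.

**Lemma 2 (spread of the record).** Suppose that $\rho>0$ or $\nu>1$. For every policy, every large $T$, and every Borel set $U\subset(0,\bar u]$ of Lebesgue measure $|U|$,
$$
\mathbb P[u_t\in U\text{ for some }t\le T\mid\mathcal G]\le C\Lambda_T|U|.
$$

*Proof.* All probabilities in this proof are conditional on $\mathcal G$. The $X_{k,n}$ remain independent, and each is conditioned to lie in one of $(-\infty,0]$, $(0,1]$, and $(1,\infty)$. Conditioning on the last interval preserves the hazard rate above $1$ and multiplies the survival function there by at most $C$.

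For $r\ge1/\bar u$ and $\theta\in B$, we have $c_1r\le e^{-\lambda}(r-\mu)\le r/c_1$, where $c_1:=e^{-b}/2$. Hence, given the past, $r(t)$ has a density $\varphi_t$ on $[1/\bar u,\infty)$ with
$$
\varphi_t(r)\le Cr^{\rho-1}\,\mathbb P[r(t)\ge r\mid\text{past}],\qquad\mathbb P[r(t)\ge r\mid\text{past}]\le CS(c_1r).
$$
The expected number of new records with values in a set $A\subset[1/\bar u,\infty)$ is the integral over $A$ of
$$
\sum_{t\le T}\mathbb E\big[\mathbb I[r_{t-1}^{\max}<r]\varphi_t(r)\big]\le Cr^{\rho-1}\sum_{t\le T}\mathbb P[r_{t-1}^{\max}<r\le r(t)]\le Cr^{\rho-1}\min\{1,TS(c_1r)\}.
$$
Here $r_0^{\max}:=-\infty$, and the last step uses that the events in the sum are disjoint.

Passing to $u=1/r$ multiplies this intensity by $r^2$. With $x=c_1r$, the result is at most $Cx^{1+\rho}\min\{1,TS(x)\}$. For $x\le q_T$, this is at most $C\Lambda_T$. For $x\ge q_T$ and large $T$, the logarithmic derivative of $x^{1+\rho}S(x)$ is $(1+\rho)/x-h(x)<0$, so the same bound holds. Integrating over $U$ proves the lemma. ∎

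### 6.2 Proof for Proposition 1

If $\rho=0$ and $\nu\le1$, then $\Lambda_T=T^{1/\nu+o(1)}$, and the claimed bound exceeds $T$. We may therefore use Lemma 2.

Call round $t$ *regular* if $t>K$ and $r_{t-1}^{\max}\ge1/\bar u$. Each reward exceeds $1/\bar u$ with probability at least $c$, so the expected number of other rounds is at most $K+C$.

**Step 1: near ties are rare.** Define
$$
G_k(u):=\max_{i\ne k}\big[\psi(\theta_i,u)-\psi(\theta_k,u)\big],\qquad D_k:=\min_{\text{regular }t\le T}|G_k(u_t)|.
$$
We claim that $\{u\in[0,\bar u]:|G_k(u)|\le y\}$ has measure at most $8y/\Delta$. This is trivial for $y\ge\Delta/2$.

Let $y<\Delta/2$. Let $G^+$ and $G^-$ be the maxima of those differences in the definition of $G_k$ whose slopes are everywhere at least $\Delta/2$ and everywhere at most $-\Delta/2$, respectively. If $|G_k(u)|\le y$, then (5) shows that $G_k(u)$ equals $G^+(u)$ or $G^-(u)$. Each of these functions is monotone at rate at least $\Delta/2$, so it lies in $[-y,y]$ on an interval of length at most $4y/\Delta$. This proves the claim, and Lemma 2 gives
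$$
\mathbb P[D_k\le y\mid\mathcal G]\le C\Lambda_Ty/\Delta\qquad\text{for all }y\ge0.\tag{6}
$$

**Step 2: estimation errors.** For real $m\ge1$, put $\xi_k:=\max_{n\le m}(\varepsilon_{k,n}-2\omega(n,m))_+$. We show that
$$
\mathbb E[\xi_k]\le C/\sqrt m,\qquad\sum_{n\le m}\omega(n,m)\le C\sqrt m.\tag{7}
$$
Since $\omega$ decreases in $n$, the sum is at most $\sqrt m\int_0^1\sqrt{\ln(e/y)/y}\,dy$. This gives the second bound.

For the first, let $s=m2^{-j}\ge1$ and $M_s:=\max_{n\le s}n\varepsilon_{k,n}$. The maximal inequality of Hoeffding (1963), applied to two coordinates and two signs, gives $\mathbb P[M_s\ge y]\le4e^{-2y^2/s}$. For $s/2<n\le s$, we have $\varepsilon_{k,n}-2\omega(n,m)\le2M_s/s-2\omega(s,m)$. Moreover, for $y\ge0$,
$$
\mathbb P[2M_s/s-2\omega(s,m)>y]\le4\Big(\frac{s}{em}\Big)^2e^{-sy^2/2}.
$$
The integral over $y$ is at most $C2^{-3j/2}/\sqrt m$. Summing over $j\ge0$ proves (7).

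**Step 3: counting.** Consider the regular rounds $t\in(m/2,m]$, where $m\le T$. For $n\le t$, we have $\omega(n,m)/2\le\omega(n,t)\le\omega(n,m)$. By (1), every arm satisfies, coordinatewise,
$$
\theta_k-L\xi_k\ \le\ \theta_k^+\ \le\ \theta_k+8L\,\omega(N_k(t-1),m)+L\xi_k.\tag{8}
$$
Suppose that round $t$ is a failure, that it pulls arm $k$ with $N_k(t-1)=n$, and that arm $j$ is optimal. Put $\gamma:=\psi(\theta_j,u_t)-\psi(\theta_k,u_t)$. Since $\psi(\theta_k^+,u_t)\ge\psi(\theta_j^+,u_t)$, inequalities (4) and (8) give
$$
\gamma\le16L\,\omega(n,m)+2L\xi_k+2L\xi_j.
$$
Also, $G_k(u_t)=\gamma$ and $-\gamma\le G_j(u_t)\le0$, so $D_k,D_j\le\gamma$. Thus either $D_k\le48L\,\omega(n,m)$, or $D_i\le6L\xi_i$ for some arm $i$.

Each pair $(k,n)$ occurs in at most one round. The number of failures among the rounds considered is therefore at most
$$
\sum_{k\in[K]}\Big(\sum_{n\le m}\mathbb I[D_k\le48L\,\omega(n,m)]+m\,\mathbb I[D_k\le6L\xi_k]\Big).
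$$
Because $\xi_k$ is $\mathcal G$-measurable, (6) and (7) bound the expectation by $CK\Lambda_T\sqrt m/\Delta$. Summing over $m=T,T/2,T/4,\dots$ completes the proof. ∎

**Remark 3.** Steps 1 and 2 hold for every policy. Step 3 therefore bounds, for any policy, the failures in those regular rounds in which it maximizes $z(\theta_k^+,r_{t-1}^{\max})$ for some vectors $\theta_k^+\in B$ satisfying (8).

### 6.3 Proof for Proposition 2

We place $K-1$ changes of the optimal arm in the range where the record is likely to be. We then perturb every second arm, following Assouad's method (see Tsybakov, 2009).

**Step 1: the instances.** Write $q=q_T$ and $\Lambda=\Lambda_T$, and set
$$
W:=\Big[\frac1q,\frac1q+\frac1\Lambda\Big],\qquad\kappa:=\frac1{K\Lambda},\qquad v_k:=\frac1q+k\kappa\quad(1\le k<K).
$$
For large $T$, we have $W\subset[1/q,2/q]\subset(0,\bar u]$.

Let $\mu_k=(k-1)\Delta$ and $\lambda_1=0$. Choose $\lambda_{k+1}$ successively so that $g_k(u):=\psi(\theta_{k+1},u)-\psi(\theta_k,u)$ vanishes at $v_k$. By (2), $g_k(v_k)$ is positive for $\lambda_{k+1}=\lambda_k$ and negative for $\lambda_{k+1}=\lambda_k-2\Delta v_k$, so a solution lies between these values. In particular, $|\lambda_k|\le4b/q\le b/2$ at every step. Again by (2), the slope of $g_k$ lies in $[\Delta/2,2\Delta]$.

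For a constant $\eta\le1/32$ chosen below, put
$$
\delta:=\eta\min\{T^{-1/2},\Delta\kappa\}.
$$
For each odd $k<K$, replace $\lambda_k$ by $\lambda_k+\beta_k\delta$, where $\beta_k\in\{-1,1\}$. All the resulting instances belong to $\Theta$. By (2), the score of arm $k$ moves in the direction $\beta_k$ by an amount between $\delta/2$ and $2\delta$.

For odd $k<K$, the intervals $I_k:=\{u:|u-v_k|\le\delta/(8\Delta)\}$ are disjoint subsets of $W$. On $I_k$, the unperturbed differences satisfy
$$
|g_k|\le\delta/4,\qquad g_i\ge\Delta\kappa/4\quad(i<k),\qquad g_i\le-\Delta\kappa/4\quad(i>k).
$$
The perturbation changes each $g_i$ by at most $2\delta\le\Delta\kappa/16$. Hence, on $I_k$, the unique optimal arm is $k$ if $\beta_k=1$ and $k+1$ if $\beta_k=-1$, whatever the other signs are.

**Step 2: all arms have comparable tails.** On $W$, (3) gives $|\psi((0,0),u)|\le Cq^{-\rho}$. Also, $\sum_i|g_i|\le2b/\Lambda$ and $\delta\le b/\Lambda$. Thus every arm of every instance has $|\psi|\le Cq^{-\rho}$ on $W$.

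Since $|\ln(uq)|\le q^{-\rho}$ on $W$, (3) shows that the standardized record of each arm satisfies $|\ln(x/q)|\le Cq^{-\rho}$. Consequently, $h\asymp q^{\rho-1}$ between $q$ and $x$, and $|\ln S(x)-\ln S(q)|=|\int_q^xh|\le C$. Whenever $1/r\in W$, the survival function and density of every arm therefore satisfy
$$
S_i(r)\le C/T,\qquad f_i(r)\ge cq^{\rho-1}/T.\tag{9}
$$
These constants do not depend on $\eta$.

**Step 3: testing one sign.** We bound the average of $\mathbb E[N(T)]$ over the signs, so we may fix the random seed and take the policy to be deterministic. Fix an odd $k<K$ and two instances that differ only in $\beta_k$. Let $\varphi_\pm$ be the two densities of $(r(1),\dots,r(T))$. Put $r_-:=1/\max W$, and for $s\le T/2$ define
$$
A_s:=\{1/r(s)\in I_k,\ \text{ and }r(t)<r_-\text{ for all }t\in[T]\setminus\{s\}\}.
$$
These events are disjoint. On $A_s$, every round $t>T/2$ has $u_t\in I_k$ and is a failure for at least one of the two instances. If $N^{(k)}$ counts the failures with $u_t\in I_k$, it follows that
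$$
\mathbb E_+[N^{(k)}]+\mathbb E_-[N^{(k)}]\ge\frac T2\sum_{s\le T/2}\int_{A_s}\min\{\varphi_+,\varphi_-\}.\tag{10}
$$

Fix $r(s)=y$ with $1/y\in I_k$, and remove the factor of round $s$ from the product $\varphi_\pm$. What remains is a probability density $\tilde\varphi_\pm$ of the other rewards. It describes the game in which the reward of round $s$ is replaced by $y$. By (9), in this game all the other rewards are below $r_-$ with probability at least $(1-C/T)^T\ge c_2>0$.

The two modified games differ only in the law of $X_{k,1},\dots,X_{k,T}$. Total variation is at most the Hellinger distance, and the squared Hellinger distance is subadditive over products (Tsybakov, 2009). Since $\|\partial_\lambda\sqrt{f_k}\|_2=\sqrt J/2$, the total variation distance between $\tilde\varphi_+$ and $\tilde\varphi_-$ is at most
$$
\sqrt T\,\Big\|\sqrt{f_k^+}-\sqrt{f_k^-}\Big\|_2\le\delta\sqrt{JT}\le\eta\sqrt J.
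$$
Choose $\eta$ so that $\eta\sqrt J\le c_2/2$. Then the integral of $\min\{\tilde\varphi_+,\tilde\varphi_-\}$ over the event that all the other rewards are below $r_-$ is at least $c_2/2$.

The removed factor is at least $cq^{\rho-1}/T$ by (9), whichever arm is pulled at round $s$. The set of admissible $y$ has length at least $q^2\delta/(16\Delta)$. Hence
$$
\int_{A_s}\min\{\varphi_+,\varphi_-\}\ge\frac{c\Lambda\delta}{\Delta T},
$$
and (10) is at least $cT\Lambda\delta/\Delta$. Averaging over the signs and summing over the $\lfloor K/2\rfloor$ odd indices, we find that the average of $\mathbb E[N(T)]$ is at least
$$
\frac{cKT\Lambda\delta}{\Delta}=c\eta\min\Big\{\frac{K\Lambda\sqrt T}{\Delta},\ T\Big\}.\qquad∎
$$

### 6.4 Proof for Proposition 3

The variable $(n-1)e^{2(\tilde\lambda_{k,n}-\lambda_k)}$ has the $\chi^2_{n-1}$ distribution. Its Chernoff exponents at $\tilde\lambda_{k,n}-\lambda_k=\pm y$ are $\frac{n-1}2(e^{\pm2y}-1\mp2y)$, so
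$$
\mathbb P[|\tilde\lambda_{k,n}-\lambda_k|\ge y]\le2\exp\big(-(n-1)y^2(1-y)\big).\tag{11}
$$

**Step 1: the worst case.** The guard step makes at most $K\sqrt T$ pulls. For large $t$ and $\ell^{3/2}\le n\le\ell^3$, we have $w(n,t)\le\ell^{-1/4}$ and $w(n,t)\le4L\,\omega(n,t)$. By (11), the probability that $|\tilde\lambda_{k,n}-\lambda_k|>w(n,t)$ for some arm and some such $n$ is at most
$$
2K\ell^3\exp\big(-(1-a)\ell-\ell^{7/8}+2\ell^{3/4}\big)\le Kt^{a-1}
$$
for large $t$. The early rounds and the rounds with such an error contribute at most $CKT^a$ in expectation. In all other rounds, the modified vectors $\theta_k^+$ satisfy (8). Remark 3 now gives the worst-case bound.

**Step 2: reductions for a fixed instance.** From here on, constants may depend on $\boldsymbol\theta$. By (2), as $u\to0$, the difference $\psi(\theta_1,u)-\psi(\theta_k,u)$ equals $\Delta_ku+O(u^2)$ for $k\in\mathcal T$ and has a positive limit for every other $k\ne1$. Arm 1 is thus the unique optimal arm once the record exceeds a fixed level. Under any policy, this takes bounded expected time, so
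$$
\mathbb E[N(T)]=\sum_{k\ne1}\mathbb E[N_k(T)]+O(1).\tag{12}
$$

Call round $t$ *good* if
$$
\varepsilon_{k,n}\le2\sqrt{\ell/n}\ \text{ for all }k\text{ and }n\le t,\qquad\text{and}\qquad\ell^{1/4}\le r_{t-1}^{\max}\le3\sigma_1\sqrt\ell.
$$
The three inequalities fail with probabilities at most $4Kt^{-7}$, $(1-t^{-o(1)})^{t-1}$, and $t^{-7/2+o(1)}$, respectively. These are summable.

Call a pair $(k,n)$ *typical* if $n\ge2$ and $|\tilde\lambda_{k,n}-\lambda_k|\le n^{-1/3}$. By (11), the expected number of atypical pairs is finite. At a cost of $O(1)$, we may therefore count only pulls of arms $k\ne1$ in late good rounds for which $(k,n_k)$ is typical. In these rounds, $c\ell^{-1/2}\le u_t\le\ell^{-1/4}$. The terms $o(1)$ below vanish uniformly as $t\to\infty$.

**Step 3: the guard step.** Put $s_k:=\lambda_k+\ell^{-1/4}\mu_k$. By (1), the guard index of arm $k$ lies in $[s_k,\ s_k+8L\sqrt{\ell/n_k}]$. The gap $s_1-s_k$ is $\Delta_k\ell^{-1/4}$ for $k\in\mathcal T$, and at least $c$ for the other $k\ne1$. Therefore, $k^\circ=k\ne1$ implies
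$$
n_k\le C\ell^{3/2}\quad(k\in\mathcal T),\qquad n_k\le C\ell\quad(k\notin\mathcal T).\tag{13}
$$
Both bounds are below $\sqrt t$. Hence the main step is reached only when $k^\circ=1$ and $n_1\ge\sqrt t$.

**Step 4: the main step.** Suppose that the main step pulls $k\ne1$, and write $n=n_k$. Since $n_1\ge\sqrt t>\ell^3$, we have $\theta_1^+\ge\hat\theta_{1,n_1}\ge\theta_1-2L\ell^{1/2}t^{-1/4}$. This error is $o(u_t)$. By (4),
$$
\psi(\theta_k^+,u_t)\ge\psi(\theta_1^+,u_t)\ge\psi(\theta_1,u_t)-o(u_t),
$$
and (2) yields
$$
\lambda_k^+-\lambda_k\ge\lambda_1-\lambda_k+\big(\mu_1-\mu_k^+-o(1)\big)u_t.\tag{14}
$$

Both coordinates of $\theta_k^+-\theta_k$ are at most $C\sqrt{\ell/n}$. For an unmodified coordinate, this follows from (1). For a modified one, typicality gives
$$
\lambda_k^+-\lambda_k\le w(n,t)+n^{-1/3},\tag{15}
$$
and $n^{-1/3}\le\sqrt{\ell/n}$ because $n\le\ell^3$.

If $k\notin\mathcal T$, the right side of (14) is at least $c$, so $n\le C\ell$. Together with (13), this gives $\mathbb E[N_k(T)]=O(\ln T)$.

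Now let $k\in\mathcal T$, and consider the pulls with $t\le T$ and $n\ge(\ln T)^{7/4}$. They satisfy $t>n\to\infty$ as $T\to\infty$, and by (13) they are made by the main step. Since $\mu_k^+\le\mu_k+o(1)$, the right side of (14) is at least $(\Delta_k-o(1))u_t\ge c\ell^{-1/2}$. Thus $n\le C\ell^2$, so the scale coordinate is modified and (15) applies.

As $n^{-1/3}\le\ell^{-7/12}=o(u_t)$, we obtain $w(n,t)\ge(\Delta_k-o(1))u_t$. This implies
$$
n\le(1-a+o(1))\frac{(r_T^{\max})_+^2\ln T}{\Delta_k^2}.
$$
Finally, integrating the bound $\mathbb P[r_T^{\max}>b+\sigma_1y]\le\min\{1,Te^{-y^2/2}\}$ over $y\ge0$ gives $\mathbb E[(r_T^{\max})_+^2]\le(2+o(1))\sigma_1^2\ln T$. Hence
$$
\mathbb E[N_k(T)]\le(\ln T)^{7/4}+O(1)+(1-a+o(1))\frac{2\sigma_1^2}{\Delta_k^2}(\ln T)^2.
$$
Substituting these bounds into (12) completes the proof. ∎

### 6.5 Proof for Proposition 4

Fix $k\in\mathcal T$ and $\eta\in(0,1)$, and put $\bar r:=\sigma_1\sqrt{2\ln T}$. Let $\boldsymbol\theta'$ be obtained from $\boldsymbol\theta$ by increasing $\lambda_k$ by
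$$
\delta:=(1+2\eta)\Delta_k/\bar r.
$$
Increasing a maximal log-scale does not reduce any distance between arms, so $\boldsymbol\theta'\in\Theta$ for large $T$. For $0<u\le(1+\eta)/\bar r$, (2) gives
$$
\psi(\theta_k',u)-\psi(\theta_1,u)\ge\eta\Delta_k/\bar r-O(\bar r^{-2})>0.
$$

Let $A$ be the event that $N_1(T)\ge3T/4$ and that one of the first $\lfloor T/2\rfloor$ rewards of arm 1 exceeds $\bar r/(1+\eta)$. Under $\boldsymbol\theta$, the first condition holds with probability tending to one, by (12) and Markov's inequality. So does the second, because each reward of arm 1 exceeds this level with probability $T^{-(1+\eta)^{-2}+o(1)}$. Under $\boldsymbol\theta'$, the event $A$ entails at least $T/4$ failures. Therefore,
$$
\mathbb P_{\boldsymbol\theta}[A]\to1,\qquad\mathbb P_{\boldsymbol\theta'}[A]\le T^{a-1+o(1)}.
$$

For two instances differing only in arm $k$, and an event $A$ determined by the first $T$ rounds, the inequality of Garivier et al. (2019) implies
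$$
\mathbb E_{\boldsymbol\theta}[N_k(T)]\,\mathrm{KL}(\theta_k,\theta_k')\ge\mathbb P_{\boldsymbol\theta}[A]\ln\frac1{\mathbb P_{\boldsymbol\theta'}[A]}-\ln2.
$$
Here the Kullback–Leibler divergence is $\mathrm{KL}(\theta_k,\theta_k')=\delta+(e^{-2\delta}-1)/2\le\delta^2$. Thus
$$
\mathbb E_{\boldsymbol\theta}[N_k(T)]\ge(1-a-o(1))\frac{\ln T}{\delta^2}.\tag{16}
$$
Substituting $\delta$, letting $\eta\to0$, and summing over $k\in\mathcal T$ in (12) proves (a).

For (b), take instead any fixed $\delta\in(0,b-\lambda_1)$. The instance $\boldsymbol\theta'$ no longer depends on $T$, so the same argument gives (16) without uniformity. Letting $\delta\to0$ proves the claim. ∎

## 7 Discussion

### 7.1 Equal variances and the logarithmic rate

The "unfavorable" problem of Kikkawa and Ohno (2024a,b) has three Gaussian arms with means $1,0,-1$ and variance $1$. It belongs to $\Theta$ for $b=3$ and $\Delta=1$, and it has $H=5/2$. By Theorem 2, every policy with the minimax rate makes at least $(5/4-o(1))(\ln T)^2$ expected failures on it, and Algorithm 2 attains this value. This happens although the same arm is optimal in every round.

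Proposition 4(b) shows more generally that no policy has $O(\ln T)$ expected failures on all Gaussian instances. The $\Theta(\ln T)$ rate that Kikkawa and Ohno (2024b) state almost surely for MaxSearch and PIUCB therefore cannot hold in expectation without a further assumption. Their argument requires the confidence width to be at most a constant times the gap times a power of $(\ln t)/N_k(t)$. For PIUCB, the width carries a factor $r_{t-1}^{\max}$. The gap carries this factor when the variances differ, but it stays constant when they are equal.

Some uniformity is necessary for the $(\ln T)^2$ lower bound. By (13), always pulling $k^\circ$ gives $O((\ln T)^{3/2})$ expected failures on each fixed instance. Proposition 4(a) shows that such a policy belongs to no $\Pi_a$ with $a<1$.

### 7.2 Separated arms in the worst case

The instances in Proposition 2 have locations $\Delta$ apart. With Gaussian noise, a classical UCB policy solves the total-reward problem on all of them with $O(K\ln T/\Delta^2)$ failures. The polynomial rate is thus caused by the target.

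In these instances, higher locations are paired with slightly smaller scales. The "difficult" problem of Kikkawa and Ohno has the same form, with parameters $(\mu,\sigma)=(0,1)$, $(-0.2,1.1)$, and $(-0.8,1.2)$. Its PI-optimal arm changes at the record values $2$ and $6.4$.

Near such a value, the two competing arms have almost the same oracle quantity. Theorem 1 measures the difficulty of agreeing with the oracle, and it does not imply a comparable loss in the final record.

### 7.3 Relation to previous theory

Inequality (6) is a margin condition with exponent one in the sense of Goldenshluger and Zeevi (2009), which explains the factor $\sqrt T$. Here the margin constant $\Lambda_T/\Delta$ is derived from the noise tail, and Proposition 2 shows that no policy can avoid it by steering the record. The dependence on $K$ is linear because each of the $K-1$ changes of the optimal arm can trap the record.

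For the total-reward problem, Salomon et al. (2013) show that the bound with the factor $1-a$ cannot in general be attained on all instances at once. At the order $(\ln T)^2$, our problem behaves differently because equal variances are asymmetric. Underestimating arm 1 causes failures on a fixed tied instance, so it must be excluded with high confidence. Underestimating an arm in $\mathcal T$ matters on instances that vary with $T$, where $T^a$ failures are allowed. The guard step provides the first protection at a cost of only $O((\ln T)^{3/2})$, and the main step can then use the lower confidence level.

## 8 Summary

We determined how closely a player can follow an oracle that depends on the player's own record. For separated location–scale arms, the minimax number of failures is of order $\min\{T,K\Lambda_T\sqrt T/\Delta\}$. For Gaussian arms sharing the largest variance, a worst-case exponent $a$ costs exactly $(1-a)H(\boldsymbol\theta)(\ln T)^2$ failures to leading order.

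Our algorithms use the noise law and a bounded parameter set. Their constants were chosen for the proofs, and we have not evaluated them numerically. It remains open to extend Theorem 2 to non-Gaussian noise and to find the minimax rate when the shape of the noise is unknown.

## References

M. Achab, S. Clémençon, A. Garivier, A. Sabourin, and C. Vernade. Max K-armed bandit: On the ExtremeHunter algorithm and beyond. *ECML PKDD*, 2017.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

D. Baudry, Y. Russac, and E. Kaufmann. Efficient algorithms for extreme bandits. *AISTATS*, 2022.

S. Bhatt, P. Li, and G. Samorodnitsky. Extreme bandits using robust statistics. arXiv:2109.04433, 2021.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17(2):122–142, 1996.

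A. Carpentier and M. Valko. Extreme bandits. *NeurIPS*, 2014.

V. A. Cicirello and S. F. Smith. The max K-armed bandit: A new model of exploration applied to search heuristic selection. *AAAI*, 2005.

R. Degenne and V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*, 2016.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399, 2019.

A. Goldenshluger and A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability*, 19(4):1603–1633, 2009.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

N. Kikkawa and H. Ohno. Materials discovery using max K-armed bandit. *Journal of Machine Learning Research*, 25(100):1–40, 2024a.

N. Kikkawa and H. Ohno. Unified theory of upper confidence bound policies for bandit problems targeting total reward, maximal reward, and more. arXiv:2411.00339, 2024b.

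T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

R. Nishihara, D. Lopez-Paz, and L. Bottou. No regret bound for extreme bandits. *AISTATS*, 2016.

S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.

A. Salomon, J.-Y. Audibert, and I. El Alaoui. Lower bounds and selectivity of weak-consistent policies in stochastic multi-armed bandit problem. *Journal of Machine Learning Research*, 14:187–207, 2013.

M. J. Streeter and S. F. Smith. An asymptotically optimal algorithm for the max k-armed bandit problem. *AAAI*, 2006.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
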